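# The Worst-Case Price of Stable Top-k Gradient Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training methods such as R2ET protect the top-$k$ entries of a saliency map by widening score gaps and shrinking the Hessian. We determine how much *any* method must change a model's output to obtain this protection, in the worst case over models and input distributions. The model is a real-valued score on $\mathbb R^n$ with $\beta$-Lipschitz gradient, features are ranked by the signed gradient, and $k\le n/2$.

Making the top-$k$ set stable against $\ell_2$ attacks of radius $\epsilon$ on half of the inputs costs $\Theta(\beta\epsilon^2k\log(en/k))$ in uniform norm. Certifying the set by its gap and a global spectral bound on the Hessian costs $\Theta(k)$ times more. To attain either rate, it is necessary and sufficient to let the global Hessian bound *grow* by a factor of order $k\log(en/k)$. If it may grow only by a sufficiently large fixed factor, then for fixed $k$ both costs rise from logarithmic to $\beta\epsilon^2e^{\Theta(\sqrt{\log n})}$.

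## 1 Introduction

Users of a saliency map typically read only its few largest entries, and small input perturbations can replace those entries [2]. Chen et al. [1] therefore study the stability of the top-$k$ set itself. They certify a radius by dividing a score gap by a Hessian term. Their method R2ET trains for large gaps and a small spectral norm of the Hessian, with little observed loss of accuracy. We ask how far any such method can go: how much must the output change to make a given radius safe?

**Challenges.** A lower bound must cover every replacement model, including models whose values are close to the original but whose gradients are unrelated to it. An upper bound must separate scores across a whole distribution while keeping the score vector a gradient. Adding one random linear function does break ties, but it changes the output without bound.

**Contributions.** We define the *price* of stability as the smallest uniform change in output that achieves it, in the worst case. We determine this price, and the price of the global gap-over-Hessian certificate, up to universal constants (Sec. 4). We then bound both prices when the new model's curvature may be at most $K$ times the original bound (Sec. 5).

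**Results.** Put $L=\log(en/k)$. In the setting of Sec. 3, the prices in units of $\beta\epsilon^2$ are as follows. Here $c,C,K_0$ are universal constants.

| Curvature factor $K$ | Stability | Certificate |
|---|---|---|
| $K\ge CkL$, or unrestricted | $\Theta(kL)$ | $\Theta(k^2L)$ |
| any finite $K\ge1$ | $\ge c\frac{k^2L^2}{K}e^{c\sqrt{L/K}}$ | $\ge c\frac{k^3L^2}{K}e^{c\sqrt{L/K}}$ |
| fixed $K\ge K_0$, fixed $k$, $n\to\infty$ | $e^{\Theta(\sqrt{\log n})}$ | $e^{\Theta(\sqrt{\log n})}$ |

## 2 Related Work

**Robust explanations.** Curvature reduction is a standard defense, through explicit penalties [1, 3, 4] or implicit regularization [5]. Top-$k$ certificates are also available for smoothed explainers [6, 7]. These works give sufficient conditions for robustness.

**Limits on explanations.** The closest question is that of Tan and Tian [8], who prove a robustness–faithfulness trade-off for SmoothGrad. Other impossibility results concern recourse [9] or rankings under collinearity [10]. Our bounds range over all replacement models. We know of no earlier bounds on the prices defined here.

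**Stable selection.** For top-1 classification, global Lipschitz certificates need not lose anything against local ones [11]. For top-$k$ gradient rankings we find a worst-case loss of order $\sqrt k$ in radius. Liang et al. [12] stabilize top-$k$ selection by returning extra items, whereas we return exactly $k$. The error in our Lemma A.5 parallels the $\sqrt k\log n$ rate of private selection [13].

**Borrowed tools.** Lemma A.5 adapts the rounding method of Kindler et al. [14], which combines correlated sampling with a density that vanishes at its boundary. Lemma A.3 is a form of Ilmanen's insertion lemma [15], proved by the convex envelope method of [16]. Prescribing a gradient on most of a measure at small uniform cost goes back to Alberti [17]. Appendix A.5 uses generating functions from mechanics [18] and a choice of scale familiar from region growing [19].

## 3 Preliminaries

**Saliency map explanations.** A model is a $C^1$ function $g:\mathbb R^n\to\mathbb R$, such as the logit of a fixed class. As in the theory of [1], features are ranked by the signed entries of $\nabla g$. The *curvature* $\Lambda(g)\in[0,\infty]$ is the Lipschitz constant of $\nabla g$. It equals $\sup_x\|\nabla^2g(x)\|_2$ when $g$ is $C^2$.

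We write $y_{(i)}$ for the $i$-th largest entry of $y$, and $\operatorname{gap}(y)=y_{(k)}-y_{(k+1)}$. The norm $|\cdot|$ is Euclidean, $\mathcal B(x,r)$ is a closed ball, and $1_S$ is an indicator vector. Throughout, $1\le k\le n/2$ and $L=\log(en/k)$. The positive universal constants $c,C$ may change from line to line.

**Threat model.** The attacker may move $x$ anywhere in $\mathcal B(x,\epsilon)$. We omit the requirement of [1] that the predicted class stay fixed. It is vacuous when the explained class leads by a sufficient margin.

**Definition 3.1.** A model $g$ is *$\epsilon$-stable* at $x$ if some $k$-set $S$ satisfies $\partial_ig>\partial_jg$ on $\mathcal B(x,\epsilon)$ for all $i\in S$, $j\notin S$. It is *$\epsilon$-certified* at $x$ if
$$\operatorname{gap}(\nabla g(x))>\sqrt2\,\epsilon\,\Lambda(g).$$

Certification implies stability, since $\partial_ig-\partial_jg$ is $\sqrt2\Lambda(g)$-Lipschitz. This is the certificate of [1, Prop. 4.5] for pairs across the top-$k$ boundary, with its denominator bounded by the global spectral norm.

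**Definition 3.2 (Price).** For $K\in[1,\infty]$, let
$$P_{\rm stab}(K)=\frac1{\beta\epsilon^2}\sup_{f,\mu}\ \inf_g\|g-f\|_\infty .$$
The supremum is over models with $\Lambda(f)\le\beta$ and Borel probability measures $\mu$. The infimum is over models with $\Lambda(g)\le K\beta$ that are $\epsilon$-stable on a set of $\mu$-measure at least $1/2$. Define $P_{\rm cert}(K)$ in the same way for $\epsilon$-certified models.

By rescaling, neither price depends on $\beta$ or $\epsilon$. Also $P_{\rm stab}\le P_{\rm cert}$.

## 4 The Price of Stability and Certification

Sec. 4.1 gives the lower bounds, and Sec. 4.2 gives one construction that meets both. All proofs are in Appendix A.

### 4.1 A lower bound for every training method

**Theorem 4.1.** Let $f(x)=\beta|x|^2/2$. There is a centered isotropic Gaussian $\mu$ such that every model $g$ that is $\epsilon$-stable on a set of measure at least $1/2$ satisfies
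$$\mu\{|g-f|\ge c\beta\epsilon^2kL\}\ge c .$$
For $\epsilon$-certified models, the same holds with $k^2L$ in place of $kL$, for a different variance.

Thus the cost is paid on a constant fraction of the data, and the bounds also hold for the mean error. The proof moves weight from the features that $g$ selects to those that $f$ prefers. This cannot increase $g$, and stability makes the move injective. Its image has small Gaussian measure, so the move must often increase $f$ substantially.

### 4.2 A matching construction

**Theorem 4.2.** Let $\Lambda(f)\le\beta$, let $\mu$ be any distribution, and let $\delta>0$. There is a model $g$ with $\|g-f\|_\infty\le\delta$ and $\Lambda(g)\le C\beta kL$ that, on a set of measure at least $0.8$, is
$$c\sqrt{\frac{\delta}{\beta kL}}\text{-stable}\qquad\text{and}\qquad c\sqrt{\frac{\delta}{\beta k^2L}}\text{-certified}.$$

**Corollary 4.3.** For $CkL\le K\le\infty$, we have $P_{\rm stab}(K)=\Theta(kL)$ and $P_{\rm cert}(K)=\Theta(k^2L)$.

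**Connection to certified robustness.** At a given output budget, the best radius that the certificate can guarantee for all $f,\mu$ is smaller than the best stable radius by $\Theta(\sqrt k)$. No choice of training objective removes this loss. Finer certificates, such as the local pairwise one in [1], remain subject to the lower bound for stability.

## 5 Analyses under a curvature budget

The model in Theorem 4.2 may be much more curved than $f$. The next theorem shows that this cannot be avoided.

**Theorem 5.1.** For $1\le K<\infty$,
$$P_{\rm stab}(K)\ge c\,\frac{k^2L^2}{K}\,e^{c\sqrt{L/K}},\qquad P_{\rm cert}(K)\ge c\,\frac{k^3L^2}{K}\,e^{c\sqrt{L/K}} .$$
Both bounds are witnessed by $f(x)=\beta|x|^2/2$.

In particular, coming within a constant factor of either rate in Corollary 4.3 requires $K=\Omega(kL)$.

The exponential factor has the following source. Suppose a model of low curvature lifts a weak feature into the top $k$. It must still lift that feature somewhat at nearby inputs where the feature is weaker. We choose a distribution in which weaker features are far more numerous, so many coordinates of $\nabla(g-f)$ must be large at once.

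For sufficiently large fixed $K$, the square root in the exponent is correct.

**Theorem 5.2.** There is a universal $K_0$ such that $P_{\rm cert}(K_0)\le k^Ce^{C\sqrt{\log n}}$.

**Corollary 5.3.** For fixed $k$ and fixed finite $K\ge K_0$, both prices are $e^{\Theta(\sqrt{\log n})}$ as $n\to\infty$.

*Comments:* (i) For the single most salient feature, letting curvature grow by $O(\log n)$ gives price $\Theta(\log n)$. With any fixed growth factor, the price exceeds every power of $\log n$. (ii) For intermediate $K$, we do not claim that Theorem 5.1 is tight.

## 6 Conclusion

We found the worst-case cost in output of stabilizing and of certifying a top-$k$ gradient explanation. Insisting on low global curvature raises that cost by an unbounded factor.

The results concern exact preservation of the top-$k$ set, and the constructions prove existence without giving efficient training algorithms. Our curvature bound is global, whereas R2ET penalizes the Hessian on the data. The prices under an average Hessian bound, or for partial top-$k$ overlap, remain open.

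## A Proofs

The lower bounds are in A.1 and A.2. Section A.3 gives the gluing tools used by the constructions in A.4 and A.5. We rescale so that $\beta=1$, and so that $\epsilon=1$ wherever a radius is prescribed.

### A.1 Lower bound with unrestricted curvature

We treat both properties together. For stability, let $G$ be the set of stable points of $g$ and put $t=(2k)^{-1/2}$. For certification, let $G$ be the set of certified points and put $t=1$. In both cases $G$ is open. For $x\in G$, let $S(x)$ be the top-$k$ set of $\nabla g(x)$, and put $Z(x)=x-t1_{S(x)}$.

**Lemma A.1.** For $x\in G$ and every $k$-set $S'\ne S(x)$, we have $g(Z(x)+t1_{S'})<g(x)$. Moreover, $Z$ is injective on $G$.

*Proof.* Let $w=1_{S(x)}-1_{S'}$ and $m=|S(x)\setminus S'|$, so that $|w|^2=2m\le2k$. In the stable case, the segment from $x$ to $x-tw$ lies in $\mathcal B(x,1)$, where $\langle\nabla g,w\rangle>0$. In the certified case,
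$$g(x-w)\le g(x)-m\operatorname{gap}(\nabla g(x))+m\Lambda(g)<g(x).$$
If $Z(x)=Z(x')$ with $x\ne x'$, then $S(x)\ne S(x')$. The first claim then gives both $g(x')<g(x)$ and $g(x)<g(x')$. ∎

We will use the following change of variables. Suppose $\mu$ has density $\varrho$, and $\Psi$ is injective on $A$ and is a translation on each of finitely many Borel pieces. Then
$$\varrho\le\alpha\,\varrho\circ\Psi\ \text{ on }A\quad\Longrightarrow\quad\mu(A)\le\alpha\,\mu(\Psi(A)).\tag{1}$$

Let $\operatorname{top}(x)$ be the sum of the $k$ largest entries of $x$, and let $T=k\sqrt L$.

**Lemma A.2.** Let $\xi\sim N(0,I_n)$. Then $\mathbb E\operatorname{top}(\xi)\le\sqrt2T$. There is a universal $b$ such that $\Pr\{\operatorname{gap}(\xi)\ge b/T\}\le0.03$.

*Proof.* The first claim is the usual bound on a maximum of $\binom nk\le e^{kL}$ centered Gaussians of variance $k$.

Let $\bar\Phi$ be the Gaussian tail function. Then $U=\bar\Phi(\xi_{(k+1)})$ is the $(k+1)$-th smallest of $n$ uniform variables, so $\mathbb EU\le2k/n$. Also, $U>0.995$ requires at least $n/2$ of these variables to exceed $0.995$. Two applications of Markov's inequality give $U\le\min(200k/n,\,0.995)$ with probability at least $0.98$.

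The Gaussian hazard rate is increasing. At a point with tail probability $U\le0.995$, it is at least $c\sqrt{\log(e/U)}$. On the event above, this is at least $c\sqrt L$. For such a value $\xi_{(k+1)}=u$, the conditional probability of a gap of at least $s$ is
$$\big(\bar\Phi(u+s)/\bar\Phi(u)\big)^k\le e^{-csT}.$$
Take $s=b/T$ with $b$ large. ∎

*Proof of Theorem 4.1.* Let $\sigma=tT/b$, $\mu=N(0,\sigma^2I)$ and $\varphi=g-f$. For $x\in G$, let $S^*$ be the top-$k$ set of the vector $Z(x)$, with ties broken by index. Put $x^*=Z(x)+t1_{S^*}$.

Since $\operatorname{gap}(x^*)\ge t$, the point $x^*$ determines $S^*$ and hence $Z(x)$. So $x\mapsto x^*$ is injective. Its image has measure at most $0.03$ by Lemma A.2. Lemma A.1 gives $g(x^*)\le g(x)$, and therefore
$$\sigma^2\log\frac{\varrho(x)}{\varrho(x^*)}=f(x^*)-f(x)\le\varphi(x)-\varphi(x^*).\tag{2}$$
Expanding the squares also gives
$$f(x^*)-f(x)=t\langle Z(x),1_{S^*}-1_{S(x)}\rangle\le t\big(\operatorname{top}(x)+\operatorname{top}(-x)+tk\big).\tag{3}$$

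Let $E=\{|\varphi|>\sigma^2/2\}$. We cover $G$ by four sets.

- Points with $\operatorname{top}(x)+\operatorname{top}(-x)>30\sigma T$ have measure at most $0.1$, by Markov's inequality.
- Points of $E$ have measure at most $\mu(E)$.
- Points with $x,x^*\notin E$ have measure at most $0.03e<0.1$, by (1) and (2).
- The remaining points have $x^*\in E$, and (3) is at most $(30b+b^2)\sigma^2$. By (1), they have measure at most $e^{30b+b^2}\mu(E)$.

Since $\mu(G)\ge1/2$, we obtain $\mu(E)\ge c$. Finally, $\sigma^2=t^2k^2L/b^2$, which gives both claims. ∎

### A.2 Lower bound under a curvature budget

*Proof of Theorem 5.1.* Keep the notation of A.1. Let $\Lambda(g)\le K$ and $\mu(G)\ge1/2$, for a measure $\mu$ chosen below independently of $g$. Put
$$\delta=\|\varphi\|_\infty,\qquad D=\sup|\nabla\varphi|,\qquad a=\sqrt{L/K}.$$
We have $\Lambda(\varphi)\le2K$, so a step of $\nabla\varphi/(2K)$ raises $\varphi$ by at least $|\nabla\varphi|^2/(4K)$. Hence $D^2\le8K\delta$, and it suffices to prove
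$$D^2\ge c\,t^2k^3L^2e^{a/40}.\tag{4}$$
Let $a_0$ be a sufficiently large universal constant.

**Case $a\le a_0$.** Use the Gaussian of A.1. Since $|x-x^*|\le t\sqrt{2k}$, (1) and (2) give $1/2\le0.03\exp(Dt\sqrt{2k}/\sigma^2)$. Thus $D\ge\sigma^2/(t\sqrt{2k})$, which proves (4).

**Case $a>a_0$.** Set
$$p=\lceil Ka\rceil,\qquad R=e^{a/12},\qquad A=e^{a/20},\qquad s=tkp/40 .$$
Let $\mu$ be the law of $x=-su$, where the $u_i$ are independent with density $(p/R)^{p+1}u^pe^{-pu/R}/p!$ on $(0,\infty)$.

Suppose, for a contradiction, that $D^2\le kAs^2$. The field $v(u)=\nabla\varphi(-su)/s$ is $2K$-Lipschitz and satisfies $|v|^2\le kA$. The scores of $g$, divided by $s$, are $v_i-u_i$. Call $i$ *lifted* if $u_i>4$ and $v_i\ge u_i/2$.

*Selected features with $u_i>4$ are lifted.* Since $(p+1)!\le p^{p+1}$ and $p\le2Ka$,
$$\Pr\{u_i\le1\}\ge e^{-p/R}R^{-p-1}\ge R^{-3p}\ge e^{-L/2}.$$
The number of indices with $u_i\le1$ is therefore binomial with mean at least $ke^{L/2-1}\ge ke^{a^2/2-1}$. With probability at least $0.9$, it is at least $2kA$. At most $kA$ indices have $|v_i|>1$, so in this event at least $k$ scaled scores are at least $-2$. Every $i\in S(x)$ then has $v_i\ge u_i-2$, and is lifted if $u_i>4$.

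*Few features are lifted.* The bound on $|v|$ allows at most $64kA/R^2$ lifted indices with $u_i>R/4$.

Fix $i$, and consider the event that $i$ is lifted and $u_i\le R/4$. Multiply the coordinate $u_i$ by $\lambda=1+1/(8K)$. This changes $v_i$ by at most $u_i/4$, so $v_i>1$ at the image. The map is injective, and its Jacobian times the density ratio is
$$\lambda^{p+1}e^{-p(\lambda-1)u_i/R}\ge e^{p(\lambda-1)/2}\ge e^{a/16},$$
where we used $\log\lambda\ge\frac34(\lambda-1)$. So the event has probability at most $e^{-a/16}\Pr\{v_i>1\}$.

Summing over $i$, the expected number of lifted indices is at most
$$kA\big(64R^{-2}+e^{-a/16}\big)\le k/20 .$$
With probability at least $0.9$, fewer than $k/2$ indices are lifted.

*Displacement.* It follows that on a set $G'\subseteq G$ of measure at least $0.3$, at least $k/2$ indices of $S(x)$ have $u_i\le4$. The map $Z$ adds $t/s=40/(kp)\le1$ to each selected $u_i$. The log-density of $u_i$ has derivative $p/u-p/R$. So on $G'$, the map raises the total log-density by at least
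$$\frac{40}{kp}\Big(\frac k2\cdot\frac p5-\frac{kp}R\Big)\ge2 .$$
By (1), $\mu(G')\le e^{-2}<0.3$, a contradiction.

Hence $D^2>kAs^2\ge c\,t^2k^3KL\,e^{a/20}$. Since $KL=L^2/a^2$, this proves (4). ∎

### A.3 Gluing local modifications

Call a family of sets *$\rho$-separated* if distinct members are at distance at least $\rho$.

**Lemma A.3.** Let the sets $E_\lambda$ be $\rho$-separated. Let $\varphi_\lambda:\mathbb R^n\to\mathbb R$ satisfy $\Lambda(\varphi_\lambda)\le\kappa$, and suppose that $|\varphi_\lambda|\le\kappa\rho^2$ and $|\nabla\varphi_\lambda|\le\kappa\rho$ on $E_\lambda$. Then some $\varphi$ with $\|\varphi\|_\infty\le2\kappa\rho^2$ and $\Lambda(\varphi)\le12\kappa$ has $\nabla\varphi=\nabla\varphi_\lambda$ on each $E_\lambda$.

*Proof.* Rescale to $\kappa=\rho=1$. For $a\in E_\lambda$, let $\ell_a$ be the tangent affine function of $\varphi_\lambda$ at $a$. Define
$$\underline\varphi(x)=\max\Big(-2,\ \sup_a\,[\ell_a(x)-6|x-a|^2]\Big),\qquad\overline\varphi(x)=\min\Big(2,\ \inf_a\,[\ell_a(x)+6|x-a|^2]\Big).$$

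We check that $\underline\varphi\le\overline\varphi$. The comparisons with $\pm2$ follow from $|\ell_a(x)|\le1+|x-a|$. For $a,a'$ in the same set, $\varphi_\lambda$ lies between the two quadratics. For $a,a'$ in different sets, $d=|x-a|+|x-a'|\ge1$, so
$$\ell_a(x)-\ell_{a'}(x)\le2+d\le3d^2\le6|x-a|^2+6|x-a'|^2 .$$

Let $\psi$ be the convex envelope of $\overline\varphi+6|x|^2$, and put $\varphi=\psi-6|x|^2$. Since $\underline\varphi+6|x|^2$ is convex, we have $\underline\varphi\le\varphi\le\overline\varphi$. This gives the uniform bound and the prescribed gradients.

The function $\overline\varphi+6|x|^2$ is an infimum of quadratics whose second differences with step $h$ are at most $24|h|^2$, so it has the same bound. Translating a convex combination by $\pm h$ passes this bound to $\psi$. Since $\psi$ is also convex,
$$|\varphi(x+h)+\varphi(x-h)-2\varphi(x)|\le12|h|^2 .$$
As $\varphi$ is continuous, mollification gives $\Lambda(\varphi)\le12$. ∎

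**Lemma A.4.** Let $X_\lambda$ be finitely many $\rho$-separated Borel sets, and let $|v_\lambda|\le V$. There are subsets $X'_\lambda\subseteq X_\lambda$ carrying at least $90\%$ of the total $\mu$-measure of the $X_\lambda$, and a function $\varphi$, such that
$$\|\varphi\|_\infty\le CV\rho,\qquad\Lambda(\varphi)\le CV/\rho,\qquad\nabla\varphi=v_\lambda\ \text{ on }\mathcal B(x,\rho/4)\text{ for }x\in X'_\lambda .$$

*Proof.* Write $v_\lambda=|v_\lambda|e_\lambda$ with $|e_\lambda|=1$. Keep $x\in X_\lambda$ if $\langle e_\lambda,x\rangle-\omega-10\rho m\in[0,9\rho]$ for some integer $m$. By averaging over $\omega\in[0,10\rho]$, some $\omega$ keeps $90\%$ of the measure.

The $\rho/4$-neighborhoods of the pieces indexed by $(\lambda,m)$ are $\rho/2$-separated. Apply Lemma A.3 to them, with the affine functions $|v_\lambda|(\langle e_\lambda,x\rangle-\omega-10\rho m)$ and $\kappa=40V/\rho$. ∎

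### A.4 The optimal construction

**Lemma A.5.** Let $\nu$ be a distribution on $\mathbb R^n$, let $\rho>0$, and put $\tau=C\rho\sqrt kL$. There are $\rho$-separated Borel sets $Y_S$, indexed by $k$-sets, with total $\nu$-measure at least $0.9$, such that
$$y_i\ge y_j-\tau\qquad(y\in Y_S,\ i\in S,\ j\notin S).$$

*Proof.* Put $\ell=2L>3$. Let $q$ be the probability density proportional to $\xi^2(1-\xi/\ell)^2e^{-\xi}$ on $[0,\ell]$, and let $Q$ be its distribution function. The normalizing constant lies between two universal constants.

Draw independent $\xi_i\sim q$, and let $w_S(y)$ be the probability that $S$ is the top-$k$ set of $y+\xi$. With $\theta=\min_{i\in S}z_i$,
$$w_S(y)=\int_{\mathbb R^S}\prod_{i\in S}q(z_i-y_i)\prod_{j\notin S}Q(\theta-y_j)\,dz .\tag{5}$$
This is continuous in $y$. We first show that for every $y$ and every $r\le1$,
$$\sum_S\ \min_{|\Delta|\le r}w_S(y+\Delta)\ge1-Cr\sqrt k .\tag{6}$$

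**Perturbing the integrand.** Let $h(\xi)=1+2/\xi+2/(\ell-\xi)$ and $\bar q(u)=\max_{[u-1,u]}q$. We use the inequality $\prod(1-a_i)_+\ge1-\sum a_i$ for $a_i\ge0$. For $|d|\le1$,
$$q(\xi-d)\ge q(\xi)\big(1-|d|h(\xi)\big),\qquad Q(u-d)\ge Q(u)-|d|\bar q(u).$$

The integrand in (5) is the joint density of the selected set and its noisy scores. For this random set $S$, put
$$\eta_i=h(\xi_i)\quad(i\in S),\qquad\eta_j=(\bar q/Q)(\theta-y_j)\quad(j\notin S).$$
Replacing $y$ by $y+\Delta$ multiplies the integrand by at least $1-\sum_i|\Delta_i|\eta_i\ge1-r|\eta|$. So (6) will follow from $\mathbb E|\eta|^2\le Ck$.

**Selected coordinates.** We have
$$h(\xi)^2\le\big[2(1+2/\xi)^2+8\big]+8(\ell-\xi)^{-2}\mathbf 1\{\xi>\ell-1\}.$$
The bracket is decreasing in $\xi$ and has bounded mean. The event $i\in S$ is increasing in $\xi_i$. By Chebyshev's association inequality, the bracket contributes at most $C\Pr\{i\in S\}$. The last term has mean at most $Ce^{-\ell}\le Ck/n$. Summing over $i$ gives $Ck$.

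**Unselected coordinates.** For $u>0$,
$$\bar q(u)^2/Q(u)\le C(1-Q(u))+Ck/n .\tag{7}$$
There are three ranges to check.

- For $u\le1$, we have $\bar q\le Cu^2$, $Q\ge cu^3$ and $1-Q\ge c$.
- For $1<u\le\ell-2$, we have $Q\ge c$, $\bar q\le C$, and $\bar q(u)\le9e^2\min_{[u,u+1]}q\le9e^2(1-Q(u))$.
- For $u>\ell-2$, we have $Q\ge c$ and $\bar q\le Ce^{-\ell}$.

Let $\theta_j$ be the $k$-th largest noisy score among the indices other than $j$. It is independent of $\xi_j$. Almost surely, $j\notin S$ exactly when $\xi_j<\theta_j-y_j$, and then $\theta=\theta_j$. Conditioning on $\theta_j$ and using (7) gives
$$\mathbb E[\eta_j^2;\,j\notin S]\le C\Pr\{j\in S\}+Ck/n .$$
The sum over $j$ is at most $Ck$, which proves (6).

**Correlated sampling.** Choose $r=c/\sqrt k$ so that the right side of (6) is at least $0.9$. Draw independent pairs $(S_m,U_m)$, $m\ge1$, uniformly from the product of the $k$-sets and $[0,1]$. Let $O_m=\{y:w_{S_m}(y)>U_m\}$.

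For each $y$, take the first $m$ with $y\in O_m$, and place $y$ in $Y_{S_m}$ if $\mathcal B(y,r)\subseteq O_m$. The probability that $y$ is placed equals the left side of (6). So some outcome places a set of $\nu$-measure at least $0.9$.

If $y$ and $y'$ are placed at times $m<m'$, then $y'\notin O_m$, so $|y-y'|>r$. If $y\in Y_S$, then $w_S(y)>0$, so $y_i+\ell\ge y_j$ for $i\in S$ and $j\notin S$. Rescaling by $\rho/r$ finishes the proof. ∎

*Proof of Theorem 4.2.* Apply Lemma A.5 to the law of $\nabla f(x)$, taking its constant large enough that $\tau\ge\rho$. The sets $X_S=(\nabla f)^{-1}(Y_S)$ are $\rho$-separated, because $\nabla f$ is $1$-Lipschitz. Apply Lemma A.4 with $v_S=3\tau1_S$, and put $g=f+\varphi$. Then
$$\|g-f\|_\infty\le C\rho^2kL,\qquad\Lambda(g)\le CkL .$$

The retained points have measure at least $0.81$. If $x\in X'_S$, then on $\mathcal B(x,\rho/4)$,
$$\partial_ig-\partial_jg\ge3\tau-\tau-\sqrt2\rho/4\ge\tau\qquad(i\in S,\ j\notin S).$$
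So $g$ is $\rho/4$-stable and $c\rho/\sqrt k$-certified at $x$. Take $\rho=c\sqrt{\delta/(kL)}$. ∎

### A.5 A construction with bounded curvature

**Roadmap.** Lemma A.6 handles models with few scores near the top. Lemma A.7 modifies a gradient according to its own values, without requiring third derivatives. We use it to lift a sparse random set of scores, after which few scores are near the top.

**Lemma A.6.** Let $\Lambda(F)\le C_0$ with $C_0\ge1$, and let $m\ge k$ and $W\ge C'm^4$, where $C'$ depends only on $C_0$. Suppose that on a set of measure at least $0.9$, at most $m$ entries of $y=\nabla F(x)$ are at least $y_{(k)}-W$. Then some $g$ with $\|g-F\|_\infty\le C'm^5$ and $\Lambda(g)\le C_0+1$ is $1$-certified on a set of measure at least $1/2$.

*Proof.* Put $\gamma=2(C_0+1)$ and $V=100\gamma m^{5/2}$. Take $\rho=CV$ large enough that Lemma A.4 gives $\Lambda(\varphi)\le1$.

Independently draw $U$ uniformly from $[W/4,W/2]$ and $a_1,\dots,a_n$ uniformly from $[0,100\gamma m^2]$. For $x$ in the given set, let $J(x)=\{j:y_j\ge y_{(k)}-U\}$. Discard $x$ if either of the following holds:

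- some $y_j$ is within $2C_0\rho$ of $y_{(k)}-U$;
- two of the numbers $y_j+a_j$, $j\in J(x)$, are within $\gamma$ of each other.

Only the $m$ largest entries can cause these events. So $x$ is discarded with probability at most $16C_0\rho m/W+0.01\le0.02$. Fix an outcome that keeps $98\%$ of the measure.

The function $y_j-y_{(k)}$ is $2C_0$-Lipschitz in $x$, so retained points with different sets $J$ are at least $\rho$ apart. Apply Lemma A.4 with $v_J=\sum_{j\in J}a_j1_{\{j\}}$, and put $g=F+\varphi$. The change in output is at most $CV^2$.

At the points kept by that lemma, the new scores in $J$ are $\gamma$-separated, and at least $k$ of them are at least $y_{(k)}$. All scores outside $J$ are at most $y_{(k)}-W/4\le y_{(k)}-\gamma$. So the gap is at least $\gamma>\sqrt2\Lambda(g)$. These points have measure at least $0.9\cdot0.98\cdot0.9>1/2$. ∎

**Lemma A.7.** Let $\Lambda(f)\le1$. Let $\mathcal H(x,p)$ be $C^2$ on $\mathbb R^n\times\mathbb R^n$, with $\|\nabla^2\mathcal H\|_2$ bounded by a universal constant and $\|\nabla^2_{pp}\mathcal H\|_2\le1/2$. For each $x$, the equations
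$$p=\nabla f(z),\qquad z=x+\nabla_p\mathcal H(x,p)$$
have a unique solution. There is a model $F$ with $\Lambda(F)\le C$ and $\nabla F(x)=p+\nabla_x\mathcal H(x,p)$. Writing $y=\nabla f(x)$ and $d=|\nabla\mathcal H(x,y)|$, we have
$$|p-y|\le2d,\qquad|\nabla F(x)-y|\le Cd,\qquad|F(x)-f(x)|\le|\mathcal H(x,y)|+Cd^2 .$$

*Proof.* The map $p\mapsto\nabla f(x+\nabla_p\mathcal H(x,p))$ is a $1/2$-contraction. So the solution is unique and is $C$-Lipschitz in $x$. Define
$$F(x)=f(z)+\langle p,x-z\rangle+\mathcal H(x,p).$$
The right side is a $C^1$ function of $(x,z,p)$ whose partial derivatives in $z$ and $p$ vanish at the solution. Since the solution is Lipschitz, a first-order expansion gives the formula for $\nabla F$. The bound on $\Lambda(F)$ follows.

Next, $|p-y|\le|z-x|\le d+|p-y|/2$, so both distances are at most $2d$. The remaining estimates follow from the Hessian bound on $\mathcal H$ and from $|f(x)-f(z)-\langle p,x-z\rangle|\le|x-z|^2/2$. ∎

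*Proof of Theorem 5.2.* Let $M=\lceil C_1ke^{\sqrt{\log n}}\rceil$ and $m=6M^7$. The universal constant $C_1$ is chosen last, and the constants in Steps 1–4 do not depend on it. If $n\le m$, apply Lemma A.6 directly to $f$. Assume from now on that $n>m$, and write $y=\nabla f(x)$.

**Step 1: a scale.** Let $u$ be the mean of the $M^6$ entries $y_{(k)},\dots,y_{(k+M^6-1)}$. Then $u\le y_{(k)}$, and at most $2M^6$ entries exceed $u$. Sorting is $1$-Lipschitz in $\ell_2$, so $u$ is $M^{-3}$-Lipschitz in $x$. Put
$$N(b)=M^6+\#\{j:y_j\ge u-b\}.$$

Consider the scales $B=10^iM^{30}$ with $0\le i<\lceil100\sqrt{\log n}\rceil$. For each $x$, the product of the ratios $N(10B)/N(B)$ is at most $n$. So at most $\log n/\log M\le\sqrt{\log n}$ of these ratios exceed $M$. Hence for some scale $B$,
$$N(10B)\le M\,N(B)\tag{8}$$
on a set of measure at least $0.99$. Fix this $B$ and discard the other points.

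**Step 2: labels.** Round $u$ down to a point $\theta$ of a uniformly shifted grid of mesh $B$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-4]$ and $1$ on $[-3,\infty)$. Put
$$\chi_\theta(p)=\chi\Big(\frac{p-\theta}B\Big),\qquad\nu=\Big(M^6+\sum_j\chi_\theta(y_j)^2\Big)^{1/2}.$$
Then $N(B)\le\nu^2\le N(10B)$. For fixed $\theta$, the function $\nu$ is $C/B$-Lipschitz and at least $M^3$. So $\log\nu^2$ is $C/(BM^3)$-Lipschitz.

Round $\log\nu^2$ down to a point $\log\hat N$ of an independently shifted grid of mesh $1$. Then
$$N(B)/e\le\hat N\le N(10B).\tag{9}$$
Discard $x$ if either rounded quantity was within one hundredth of a mesh of its grid. This has probability at most $0.04$. Retained points with different labels $\lambda=(\theta,\hat N)$ are at least $\rho=cBM^3$ apart.

**Step 3: a model for each label.** We construct random models $F_\lambda$ with $\Lambda(F_\lambda)\le C$. At each retained $x$ with label $\lambda$, the following will hold with probability at least $0.98$:

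(a) $|F_\lambda(x)-f(x)|\le CB^2M^3$ and $|\nabla F_\lambda(x)-y|\le CBM^{3/2}$.

(b) At most $m$ entries of $y'=\nabla F_\lambda(x)$ are at least $y'_{(k)}-B$.

If $\hat N\le2M^7$, take $F_\lambda=f$. Then (b) holds because $y_{(k)}\ge u$ and $N(B)\le e\hat N\le m$.

Suppose instead that $\hat N>2M^7$. Sample each index independently with probability $\pi=M^2/\hat N\le M^{-5}$, and draw independent uniform phases $\omega_j$. Fix a constant $\alpha>0$ with $\alpha\|\chi''\|_\infty\le1/2$, and define
$$\mathcal H(x,p)=\sum_{j\text{ sampled}}\chi_\theta(p_j)\,\alpha B^2\sin\Big(\omega_j+\frac{20x_j}{\alpha B}\Big).$$
Its Hessian is block diagonal with bounded $2\times2$ blocks, and $\|\nabla^2_{pp}\mathcal H\|_2\le1/2$. Let $F_\lambda$ be the model given by Lemma A.7.

Fix a retained $x$ with this label, and let $I=\{j:y_j\ge u-B\}$. By (8) and (9), $N(B)\ge\hat N/M>2M^6$, so $|I|\ge N(B)/2$. The same inequalities give
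$$\pi N(10B)\le eM^3,\qquad\pi|I|\ge M/2 .$$

*Verification of (a).* Call a sampled index *active* if $y_j>\theta-4B$. Only active indices contribute to $\mathcal H$ or its gradient at $(x,y)$. Their expected number is at most $\pi N(10B)$, so with probability at least $0.99$ there are at most $300M^3$ of them. In this event Lemma A.7 gives (a).

*Verification of (b).* Let $p^0$ be the solution at $x$ of the equations in Lemma A.7 when the terms with $j\in I$ are omitted from $\mathcal H$. It is independent of the sampling and phases in $I$.

Condition on the randomness outside $I$, and suppose that at most $300M^3$ indices there are active. Then $|p^0-y|\le CBM^{3/2}$. So at most $CM^3$ indices of $I$ have $p^0_j<y_j-B$. The probability that any of them is sampled is at most $C/M^2$.

If none is sampled, every sampled $j\in I$ has $p_j^0\ge u-2B\ge\theta-2B$. There $\chi_\theta=1$ and $\chi_\theta'=0$. Restoring the omitted terms therefore leaves $\nabla_p\mathcal H(x,p^0)$ unchanged, and uniqueness gives $p=p^0$. Hence, for sampled $j\in I$,
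$$y'_j\ge u-2B+20B\cos\Big(\omega_j+\frac{20x_j}{\alpha B}\Big).$$

Each cosine is at least $1/2$ with probability $1/3$. The number of sampled $j\in I$ for which this happens is binomial with mean at least $M/6\ge2k$. By Chebyshev's inequality, it is at least $k$ except with probability $24/M$. In that case $y'_{(k)}\ge u+8B$.

Every entry counted in (b) then either has $y_j>u$ or has increased by at least $7B$. By (a), there are at most $2M^6+CM^3\le m$ such entries. The total failure probability is at most $0.01+C/M\le0.02$.

**Step 4: gluing.** By Fubini's theorem, we can fix the grids and the models so that the retained points satisfying (a) and (b) have measure at least $0.9$. Grouped by label, these points form a $\rho$-separated family.

For large $C_1$, the two bounds in (a) are at most $\rho^2$ and $\rho$. Apply Lemma A.3 to the functions $F_\lambda-f$, with $\kappa$ a universal constant. This gives a model $F$ with $\|F-f\|_\infty\le CB^2M^6$ and $\Lambda(F)\le C_0$, for a universal $C_0$. Its gradient satisfies (b) on a set of measure at least $0.9$.

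For large $C_1$ we also have $B\ge M^{30}\ge C'm^4$. So Lemma A.6 applies with $W=B$. It gives a model $g$ with $\Lambda(g)\le K_0:=C_0+1$ that is $1$-certified on a set of measure at least $1/2$, and
$$\|g-f\|_\infty\le CB^2M^6+C'm^5\le k^Ce^{C\sqrt{\log n}} .\qquad∎$$
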